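\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\PWidth}{PWidth}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{Seven Linear Functions Show That\\ Pyramidal Width Can Increase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A 2015 conjecture of Lacoste-Julien and Jaggi asserted that inserting a vertex
into a polytope, without losing an old one, never raises its pyramidal width.
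Zhao refuted it with lattice polytopes $P\subset Q$ in $\R^3$, having five and
six vertices, for which
\[
\PWidth(P)^2=\frac{48}{353}
\quad\text{and}\quad
\PWidth(Q)^2=\frac{36}{133}.
\]
That proof solves $46$ distance problems by computer. We obtain both exact
values by hand from the definition, using seven linear functions and five
integer vector identities. If the polytopes may be changed, two short
paragraphs refute the conjecture: completing a square pyramid in the unit cube
to a triangular prism multiplies its pyramidal width by at least $\sqrt2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Several variants of the Frank--Wolfe method converge linearly when they
minimize a smooth, strongly convex function over a polytope. In the analysis of
Lacoste-Julien and Jaggi \cite{LJ}, the rate depends on the polytope through its
diameter and its \emph{pyramidal width}. They conjectured
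\cite[Section~3.1]{LJ} that this width does not grow when a vertex is inserted
and all old vertices survive.

Zhao \cite{Zhao} disproved the conjecture by computing the widths of two
explicit polytopes. The computation determines both face lattices from ten
supporting planes, fifteen determinants and Euler's relation. For each of the
$46$ faces, a program then solves a quadratic minimization problem by
enumerating its possible supports. Pe\~na and Wirth \cite{PWnote},
\cite[Example~7.4]{PWcalculus} later gave a counterexample that can be checked
visually and in which the relative increase is arbitrarily large. It uses other
polytopes, so it does not supply the values in Zhao's theorem.

This note contains two arguments.
\begin{enumerate}[(i)]
  \item We prove Zhao's theorem in full, with both exact values, without
  determining a face lattice or solving a minimization problem. Sorting the
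  vertices by one linear function bounds up to five distances from below, one
  for each gap in the sorted list. Six such lists cover every face of $Q$.
  They also cover every face of $P$ except one edge, which needs a seventh.
  \item We give a counterexample on six points of $\{0,1\}^3$ whose
  verification needs no table, parameter or figure
  (Proposition~\ref{prop:prism}).
\end{enumerate}
Beyond elementary convexity, everything we use is proved here.

Section~\ref{sec:background} recalls the definitions and proves the one general
inequality we need. Section~\ref{sec:counterexample} states the theorem and
rules out certain faces. Section~\ref{sec:certificate} gives the seven
functions, and Section~\ref{sec:evaluation} finishes the proof. The
$0/1$ example is in Section~\ref{sec:discussion} and can be read directly after
Section~\ref{sec:background}.

\section{Pyramidal width and facial distance}
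\label{sec:background}

Let $R$ be a polytope of positive dimension in Euclidean space, with vertex set
$V(R)$. Call $(K,S,x,r)$ \emph{admissible} if $K$ is a face of $R$, possibly
$R$ itself, $x$ is a convex combination with positive weights of the set
$S\subseteq V(K)$, and $0\ne r\in\cone(K-x)$. The pyramidal width of
\cite[Section~3]{LJ}, with its nested minima written as one, is
\begin{equation}
\PWidth(R)=\min_{(K,S,x,r)\text{ admissible}}\ \max_{v\in V(K),\,s\in S}
\frac{\langle r,v-s\rangle}{\lVert r\rVert}.
\label{eq:definition}
\end{equation}
Any admissible quadruple therefore gives an upper bound. Lower bounds come from
the facial distance
\[
\delta(R)=\min_F\ \dist\bigl(F,\conv(V(R)\setminus F)\bigr),
\]
where $F$ runs over the nonempty proper faces of $R$. Pe\~na and Rodr\'iguez
\cite[Theorems~1 and~2]{PR} showed that $\PWidth(R)=\delta(R)$. We need only
one inequality. The proof below uses the longest segment from their
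Proposition~1, with a dilation in place of linear programming duality; compare
\cite[Lemma~4.3]{Iommazzo}.

\begin{lemma}[Pe\~na--Rodr\'iguez]
\label{lem:lower}
$\PWidth(R)\ge\delta(R)$.
\end{lemma}

\begin{proof}
Let $(K,S,x,r)$ be admissible with $\lVert r\rVert=1$. By compactness there is
a largest $t$ such that $tr=p-q$ for some $p\in K$ and $q\in\conv S$, and $t>0$
because $r\in\cone(K-x)$. The maximum in \eqref{eq:definition} is at least
$\langle r,p-q\rangle=t$.

Let $F$ be the face of $K$ with $p$ in its relative interior, and write $q$ as
a convex combination of $S$. Suppose some $s\in S\cap F$ has positive weight.
Then $p+\varepsilon(p-s)\in F$ and $q+\varepsilon(q-s)\in\conv S$ for small
$\varepsilon>0$. These points differ by $(1+\varepsilon)tr$, contradicting the
choice of $t$. Hence $q\in\conv(V(R)\setminus F)$, so $F$ is a proper face of
$R$ and $t=\lVert p-q\rVert\ge\delta(R)$.
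\end{proof}

We bound distances only in the following standard way. For finite nonempty sets
$X,Y$, linearity and the Cauchy--Schwarz inequality give
\begin{equation}
\langle a,x-y\rangle\ge g>0\ \text{ for all }x\in X,\ y\in Y
\quad\Longrightarrow\quad
\dist(\conv X,\conv Y)\ge\frac{g}{\lVert a\rVert}.
\label{eq:gap}
\end{equation}

\section{Zhao's counterexample and its diagonals}
\label{sec:counterexample}

Set
\[
\begin{aligned}
v_0&=(-1,-3,-1), & v_1&=(3,2,-2), & v_2&=(0,2,1),\\
v_3&=(-1,-3,3),  & v_4&=(-2,0,1), & v_5&=(-1,0,-2),
\end{aligned}
\]
and let $P=\conv\{v_0,\ldots,v_4\}$ and $Q=\conv\{v_0,\ldots,v_5\}$.

\begin{theorem}[Zhao \cite{Zhao}]
\label{thm:main}
The points $v_0,\ldots,v_4$ are vertices of $P$ and of $Q$, and
\[
\PWidth(P)^2=\frac{48}{353},\qquad \PWidth(Q)^2=\frac{36}{133}.
\]
In particular, $\PWidth(Q)/\PWidth(P)=\sqrt{1059/532}>1$.
\end{theorem}

We write index sets as strings, so that $134=\{1,3,4\}$, and say that a face
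contains $I$ if it contains $v_i$ for all $i\in I$. Call the pairs $02$, $14$
and $35$ the \emph{diagonals}.

\begin{proposition}[Excluded faces]
\label{prop:diagonals}
No proper face of $P$ contains $02$ or $134$. No proper face of $Q$ contains a
diagonal.
\end{proposition}

\begin{proof}
We have
\begin{alignat*}{2}
9v_0+17v_2&=8v_1+3v_3+15v_4&&=(-9,7,8),\\
4v_1+9v_4&=v_0+7v_2+v_3+4v_5&&=(-6,8,1),\\
5v_3+8v_5&=7v_0+3v_2+3v_4&&=(-13,-15,-1).
\end{alignat*}
In each line the two combinations have positive weights with the same total.
A face that contains all points of one combination therefore contains all
points of the other. The first line proves the claim for $P$. In $Q$, a face
containing $35$ contains $02$, a face containing $02$ contains $14$, and a face
containing $14$ contains all six points.
\end{proof}

\section{Certification by seven linear functions}
\label{sec:certificate}

For disjoint nonempty sets $I,J\subseteq\{0,\ldots,5\}$, put
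\[
d(I,J)=d(J,I)=\dist\bigl(\conv\{v_i:i\in I\},\conv\{v_j:j\in J\}\bigr).
\]
Row $k$ of Table~\ref{tab:functions} lists the values $\langle a_k,v_i\rangle$
and sorts the indices by increasing value, with a bar at each strict increase.
The smallest of these increases is $g_k$.

\begin{table}[htbp]
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\caption{The seven functions. Each set in the last column consists of all
indices on one side of a bar. Row $0$ is used only for $P$.}
\label{tab:functions}
\smallskip
\begin{tabular}{@{}ccrrrrrrccl@{}}
\toprule
$k$ & $a_k$ & $v_0$ & $v_1$ & $v_2$ & $v_3$ & $v_4$ & $v_5$
 & Order & $g_k^2/\lVert a_k\rVert^2$ & Sets cut off\\
\midrule
$0$ & $(-19,13,-23)$ & $3$ & $15$ & $3$ & $-89$ & $15$ &
 & $3|02|14$ & $12^2/1059$ & $14$\\
\midrule
$1$ & $(-6,9,-4)$ & $-17$ & $8$ & $14$ & $-33$ & $8$ & $14$
 & $3|0|14|25$ & $6^2/133$ & $03,25$\\
$2$ & $(21,5,3)$ & $-39$ & $67$ & $13$ & $-27$ & $-39$ & $-27$
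 & $04|35|2|1$ & $12^2/475$ & $04,12$\\
$3$ & $(2,1,-2)$ & $-3$ & $12$ & $0$ & $-11$ & $-6$ & $2$
 & $3|4|0|2|5|1$ & $2^2/9$ & $34,15,034,125$\\
$4$ & $(3,-1,2)$ & $-2$ & $3$ & $0$ & $6$ & $-4$ & $-7$
 & $5|4|0|2|1|3$ & $2^2/14$ & $5,3,45,13,045,123$\\
$5$ & $(5,-3,-1)$ & $5$ & $11$ & $-7$ & $1$ & $-11$ & $-3$
 & $4|2|5|3|0|1$ & $4^2/35$ & $4,1,24,01,245,013$\\
$6$ & $(3,7,13)$ & $-37$ & $-3$ & $27$ & $15$ & $7$ & $-29$
 & $0|5|1|4|3|2$ & $8^2/227$ & $0,2,05,23,015,234$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Separation]
\label{lem:separation}
If $I$ contains no diagonal, then $d(I,J)^2\ge36/133$. Also,
$d(14,023)^2\ge48/353$.
\end{lemma}

\begin{proof}
There are $3^3-1=26$ nonempty sets containing no diagonal, and rows $1$--$6$
list all of them in the last column. So in one of these rows a bar separates
$I$ from its complement, and hence from $J$. Applying \eqref{eq:gap} to
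$\pm a_k$ gives $d(I,J)^2\ge g_k^2/\lVert a_k\rVert^2$. This ratio is
$36/133<0.28$ in row $1$ and exceeds $0.28$ in rows $2$--$6$. In the same way,
row $0$ gives $d(14,023)^2\ge144/1059=48/353$.
\end{proof}

\section{Evaluation of the two widths}
\label{sec:evaluation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Vertices.} By Lemma~\ref{lem:separation}, each $v_i$ lies outside the
convex hull of the other five points. It is therefore a vertex of $Q$, and also
of $P$ if $i\le4$.

\smallskip
\emph{Lower bounds.} A proper face of $Q$ contains no diagonal, so
Lemmas~\ref{lem:lower} and~\ref{lem:separation} give $\PWidth(Q)^2\ge36/133$.

Now let $I$ index the vertices of a nonempty proper face of $P$, and let
$J=\{0,\ldots,4\}\setminus I$. If one of $I,J$ contains no diagonal, then
$d(I,J)^2\ge36/133>48/353$. Otherwise one of them contains $02$ and the other
contains $14$. Proposition~\ref{prop:diagonals} then forces $I=14$ and $J=023$,
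so $d(I,J)^2\ge48/353$. Thus $\PWidth(P)^2\ge48/353$ by Lemma~\ref{lem:lower}.

\smallskip
\emph{Upper bounds.} We have
\begin{alignat*}{2}
110v_0+243v_2+4a_0&=104v_1+249v_4&&=(-186,208,41),\\
49v_1+84v_4+6a_1&=76v_2+57v_5&&=(-57,152,-38).
\end{alignat*}
Divide the first line by $353$ and the second by $133$. The results show that
\[
\Bigl(P,\ \{v_0,v_2\},\ \frac{110v_0+243v_2}{353},\ a_0\Bigr)
\quad\text{and}\quad
\Bigl(Q,\ \{v_1,v_4\},\ \frac{49v_1+84v_4}{133},\ a_1\Bigr)
\]
are admissible. Reading the maximum in \eqref{eq:definition} from rows $0$
and $1$, we get
\[
\PWidth(P)^2\le\frac{(15-3)^2}{1059}=\frac{48}{353},
\qquad
\PWidth(Q)^2\le\frac{(14-8)^2}{133}=\frac{36}{133}.
\qedhere
\]
\end{proof}

\section{A smaller example, scope, and attribution}
\label{sec:discussion}

\paragraph{A counterexample in the unit cube.}
The arithmetic above serves to find the exact widths of Zhao's polytopes.
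Almost none is needed to refute the conjecture. Let $e_1,e_2,e_3$ be the
standard basis of $\R^3$.

\begin{proposition}[From a pyramid to a prism]
\label{prop:prism}
Let $P'=\conv\{0,e_1,e_2,e_3,e_2+e_3\}$ and $Q'=\conv(P'\cup\{e_1+e_3\})$.
Every vertex of $P'$ is a vertex of $Q'$, and
\[
\PWidth(P')\le\frac1{\sqrt6}<\frac1{\sqrt3}\le\PWidth(Q').
\]
\end{proposition}

\begin{proof}
All six points are vertices of the unit cube, hence of $Q'$. Take $r=(2,1,1)$,
$S=\{e_2,e_3\}$ and $x=\frac12(e_2+e_3)$. Since
$x+\frac16r=\frac13e_1+\frac23(e_2+e_3)\in P'$, the quadruple $(P',S,x,r)$ is
admissible. The function $\langle r,\cdot\rangle$ equals $1$ on $S$ and is at
most $2$ on $P'$, so $\PWidth(P')\le1/\sqrt6$.

The prism $Q'$ is $T\times[0,1]$, where $T=\conv\{(0,0),(1,0),(0,1)\}$. The
vertices and edges of $T$ are exposed by the six vectors $\pm(1,0)$, $\pm(0,1)$,
$\pm(1,1)$. Each nonempty proper face of $Q'$ is a product of faces, so it is
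exposed by some $a\in\{0,\pm1\}^3$. By integrality, $\langle a,\cdot\rangle$ is
at least $1$ below its maximum at every vertex outside that face. Now
\eqref{eq:gap} and Lemma~\ref{lem:lower} give $\PWidth(Q')\ge1/\sqrt3$.
\end{proof}

\paragraph{Scope.}
Proposition~\ref{prop:prism} shows that the conjecture fails for
three-dimensional $0/1$-polytopes, a class to which the example of \cite{Zhao}
does not belong. We do not recompute the nonminimal distances in the appendix
of \cite{Zhao}, since the theorem does not need them. The arbitrarily large
ratios of \cite{PWnote} are a separate result and are not reproved here.

\paragraph{Attribution.}
Theorem~\ref{thm:main} is Zhao's. So are the two closest pairs behind our upper
bounds, and with them the directions $a_0$ and $a_1$. The value $144/475$ in
row $2$ also occurs in Zhao's tables. Bounding a facial distance by the gap of
an exposing function is a known technique; see \cite[Appendix~C]{CFK} and
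\cite[Section~4]{PWcalculus}. What we add is the reduction to three diagonals
and a table in which each of rows $1$--$6$ serves several faces of both
polytopes.

The two segments at distance $1/\sqrt6$ behind Proposition~\ref{prop:prism}, a
diagonal of the cube and a diagonal of one of its faces, appear in the work of
Deza, Onn, Pokutta and Pournin \cite[Lemma~4.1]{DOPP}. Their Theorem~1.3,
compared with the width $1/\sqrt d$ of the $d$-cube \cite{LJ}, already implies
that the conjecture fails for $0/1$-polytopes in large dimension. The bound for
the prism also follows from the product formula of
\cite[Theorem~4.5]{Iommazzo}.

\section{Conclusion}
\label{sec:conclusion}

The widths in Zhao's theorem can be checked with pencil and paper. Three
identities restrict the faces, seven sorted lists bound all facial distances
from below, and two more identities show that the resulting bounds on the
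widths are attained. The failure of monotonicity itself is already visible when
one vertex is removed from a triangular prism.

\section{Disclosure}
\label{sec:disclosure}

The arguments and text of this note were produced by Claude, an AI system made
by Anthropic. No program was run to find or check the arithmetic, and the note
has not been refereed.

\end{document}
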